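# Which Cost Functions Make Universal Facility Location Approximable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Universal Facility Location problem each facility pays a nondecreasing function of its load. The problem has a constant-factor approximation for all such functions, provided that the service costs form a metric. We ask the reverse question: which cost functions admit a constant factor for all service costs, metric or not?

We answer it for every family of nondecreasing, left-continuous functions that vanish at zero, when facilities may rescale cost and load and demand is split in integer units. Unless P = NP, a constant factor is possible if and only if a parameter $K$, which measures how closely the family can imitate a fixed charge, is finite. Assuming also the Unique Games Conjecture, the best ratio is $\Theta(K)$.

Sharper bounds are given by $\eta=\sup_{f,u}\frac1{f(u)}\int_0^u f(t)\,dt/t$. Unless P = NP, the approximation threshold is exactly $\eta$ for concave functions, with or without hard capacities, and it is $\eta\pm O(1+\log\eta)$ for every family closed under sinking the cost of an initial load. One local search algorithm gives all the upper bounds.

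## 1 Introduction

In Universal Facility Location (UniFL), the demand of a set of clients must be assigned to facilities. We pay a service cost for each unit shipped, and facility $i$ pays $f_i(u)$ for handling $u$ units. Mahdian and Pál [16] gave the first constant-factor approximation for arbitrary nondecreasing $f_i$ and metric service costs. Their ratio was later reduced to 6.702 [20] and then to 5 [4]. No ratio below 1.463 is to be expected, because of the uncapacitated case [11]; see [14] for recent work on that case.

Without the triangle inequality the problem contains set cover. Logarithmic ratios are known for concave costs [13] and for fixed charges with hard capacities [5], and [16] asks for a logarithmic ratio in general. The reduction from set cover, however, uses one particular cost function, the fixed charge. At the other extreme, convex costs give a minimum cost flow problem. This leaves open what happens for all the functions in between.

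Cardinal and Dumeunier [7] did the closest earlier work. They analyzed the greedy algorithm for set cover in which every set pays the same concave function of the number of elements assigned to it. They also proved tight hardness for a related maximization objective, extending [8]. Thresholds have been determined function by function for concave coverage maximization [6] and for congestion games [18]. We know of no such classification for UniFL.

In this paper we give one. Fix any family $\Gamma$ of nondecreasing, left-continuous functions with $f(0)=0$, and let each facility use a rescaled member of $\Gamma$. Demand is split in integer units. We show that the only obstruction to a constant ratio is a *cliff*, a place where the cost rises by a large factor and then stays nearly level for a much longer stretch. If $K$ measures the largest cliff, we obtain ratio $2K+3+\varepsilon$. Unbounded cliffs make every constant ratio NP-hard, and under the Unique Games Conjecture every ratio below $K/20$ is NP-hard.

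For two large classes we also determine the leading constant, assuming only P ≠ NP. For concave functions with optional hard capacities the threshold is exactly the number $\eta$ of the abstract. For instance, it is $1/\alpha$ for the power law $u^\alpha$, $0<\alpha\le1$. The upper bound here extends that of [7] to service costs, capacities and unequal functions. For arbitrary functions, if facilities may come with a load whose cost has already been paid, the threshold lies between $\eta-3\ln\eta-4$ and $\eta+\ln\eta+8$.

Our algorithm is a relative of the add operation of [16]. It deliberately overcharges the facility that grows, and it credits the facilities that shrink according to a convex envelope. The approximation guarantee then holds whenever the search stops, and the cost functions matter only in proving that it does stop. For concave functions the potential used in that proof is Rosenthal's, as in the analysis of cost sharing in [1] and the set cover algorithm of [12]. The lower bounds adapt the covering constructions of Feige [9, 10] and Austrin and Mossel [3].

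Section 2 defines the problem and the two parameters. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 proves the lower bounds and states the classification (Theorem 5.6). Section 6 lists some open questions.

## 2 Definitions

### 2.1 The problem for a family of shapes

A *shape* is a nondecreasing, left-continuous function $f:[0,\infty)\to[0,\infty]$ with $f(0)=0$. The value $\infty$ expresses a hard capacity.

Let $\Gamma$ be a family of shapes. An instance of UniFL($\Gamma$) has $n$ facilities, clients with integer demands $d_j$ written in binary, and arbitrary service costs $c_{ij}\in[0,\infty]$. Facility $i$ has cost function
$$f_i(u)=w_i\,f(u/\lambda_i)\qquad\text{for some } f\in\Gamma \text{ and } w_i,\lambda_i>0 .$$
We may therefore assume that $\Gamma$ is closed under these rescalings.

A solution $S$ is a nonnegative integer assignment $x$ with $\sum_i x_{ij}=d_j$. Its loads are $u_i=\sum_j x_{ij}$. Its cost $c(S)$ is the service cost $c_s(S)=\sum c_{ij}x_{ij}$ plus the facility cost $c_f(S)=\sum f_i(u_i)$. We assume that some solution has finite cost.

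The $f_i$ are given by a value oracle, and the input size includes the logarithms of their extreme positive finite values. Our algorithm reads these values only up to a factor $1+\varepsilon$. Each of our reductions uses a constant number of distinct values, which can be stored in a table.

The *threshold* $\tau(\Gamma)$ is the infimum of the constant ratios achievable in polynomial time, or $\infty$ if there is none.

### 2.2 Two parameters

For $K\ge1$, a *$K$-cliff* of $f$ is a triple $0\le a<v<u$ with $0<f(v)<\infty$ and
$$f(a)\le f(v)/K,\qquad f(u)\le 2f(v),\qquad u-a\ge e^K(v-a).$$
Let $K(\Gamma)$ be the supremum of those $K$ for which some shape in $\Gamma$ has a $K$-cliff, or 1 if there are none.

Let $\eta(\Gamma)$ be the least $\eta\in[1,\infty]$ such that
$$\int_0^u \frac{f(t)}{t}\,dt\le \eta\, f(u)\qquad\text{for all } f\in\Gamma \text{ and all } u \text{ with } 0<f(u)<\infty. \tag{1}$$

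We call $\Gamma$ *concave* if each of its shapes is concave on the interval where it is finite. We call it *shift-closed* if $f\in\Gamma$ and $f(a)<\infty$ imply that $t\mapsto f(a+t)-f(a)$ is in $\Gamma$.

A fixed charge has $K=\eta=\infty$. The power law $u^\alpha$ has $\eta=1/\alpha$. The rent-or-buy function $\min(u,1)$ with hard capacity $U\ge1$ has $\eta=1+\ln U$. The function that is 0 on $[0,1]$, 1 on $(1,2]$ and $\infty$ afterwards has $\eta=1$ but $K=\infty$. So $\eta$ cannot govern all families without a hypothesis such as concavity or shift-closure.

**Lemma 2.1** *(a) $\eta(\Gamma)\le 2K(\Gamma)$.*

*(b) If $\eta=\eta(\Gamma)<\infty$, $f\in\Gamma$, $v\le u$ and $0<f(v)\le f(u)<\infty$, then $\ln(u/v)\le\eta\,\bigl(1+\ln(f(u)/f(v))\bigr)$.*

**Proof.** (a) Let $K>K(\Gamma)$ and $0<f(u)<\infty$. Then $f(ue^{-K})<f(u)/2$, since otherwise $(0,ue^{-K},u)$ is a $K$-cliff. Iterating, the integral in (1) is at most $Kf(u)(1+\frac12+\frac14+\cdots)$.

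(b) For $0\le y\le\ln(u/v)$ let $J(y)=\int_0^y f(ve^z)\,dz$. By (1), $J(y)\le\eta f(ve^y)$, so $J'\ge\max\{f(v),J/\eta\}$ almost everywhere. Hence $J(y)\ge \eta f(v)e^{y/\eta-1}$ for $y\ge\eta$. If $\ln(u/v)\ge\eta$, take $y=\ln(u/v)$ and use $J(y)\le\eta f(u)$. Otherwise there is nothing to prove. ■

## 3 The algorithm

The algorithm has rational parameters $\rho\ge1$ and $0<\varepsilon<1$. Put $r=(1+\varepsilon)\rho$.

**Rounding.** Let $\hat f_i$ be $f_i$ with each positive value rounded up to a power of $1+\varepsilon$. On the integers up to the total demand, $\hat f_i$ has polynomially many steps, and binary search finds them. Write $\hat c(S)=c_s(S)+\sum_i\hat f_i(u_i)$.

**The operation.** Given the current loads $u_i$, let $g_i$ be the lower convex envelope on $[0,u_i]$ of the points
$$(a,\;r\hat f_i(a))\ \text{ for } a=0,\dots,u_i-1,\qquad\text{and}\qquad (u_i,\;\hat f_i(u_i)).$$
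Thus a facility that keeps its load is charged its present cost. Only the ends of the steps are needed to compute $g_i$.

- $\mathsf{grow}(s,U)$. Here $s$ is a facility and $U$ is the last integer of a finite step of $\hat f_s$. Among the solutions $S'$ whose loads satisfy $u'_s\le U$ and $u'_i\le u_i$ for $i\ne s$, find one that minimizes the *price*
$$c_s(S')+r\hat f_s(U)+\sum_{i\ne s}g_i(u'_i).$$
- $\mathsf{grow}(\emptyset)$. This is the same with no distinguished facility. We require $u'_i\le u_i$ for all $i$, and the price is $c_s(S')+\sum_i g_i(u_i')$.

Each operation is a minimum cost flow problem with piecewise linear convex costs and integer breakpoints. It therefore has an integral optimum that can be found in polynomial time.

**The search.** Find a solution of finite cost by a maximum flow computation. While $\hat c(S)>0$ and some operation has price at most $(1-\varepsilon/n)\,\hat c(S)$, replace $S$ by the solution that this operation produces.

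## 4 The analysis

We first bound the cost at termination, for arbitrary cost functions. We then give a condition under which termination is fast, and verify it in terms of $K$ and $\eta$.

### 4.1 Bounding the cost

**Lemma 4.1** *If the search stops at $S$, then every solution $S^*$ satisfies*
$$(1-\varepsilon)\,c(S)\le c_s(S^*)+(1+\varepsilon)^2\rho\,c_f(S^*).$$

**Proof.** Assume that $\hat c(S)>0$ and $c(S^*)<\infty$. Call facility $i$ a *source* if $u_i>u_i^*$ and a *sink* if $u_i<u_i^*$. Decompose the flow $x^*-x$, without cancellation, into cycles and paths that move load from sources to sinks. Adding any subcollection to $x$ gives a solution.

Form one group from the cycles, and one group for each sink $s$ from the paths ending at $s$. There are at most $n$ groups. The cycles give a candidate for $\mathsf{grow}(\emptyset)$. The group of $s$ gives a candidate for $\mathsf{grow}(s,U)$, where $U$ ends the step containing $u_s^*$. Each candidate has price more than $(1-\varepsilon/n)\hat c(S)$.

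Now sum the quantity "price minus $\hat c(S)$" over the groups. The service terms sum to $c_s(S^*)-c_s(S)$. A sink $s$ contributes $r\hat f_s(u_s^*)-\hat f_s(u_s)$. A source $i$ loses amounts $t_1,t_2,\dots$ in the different groups, with total $u_i-u_i^*$. The function $t\mapsto g_i(u_i-t)-g_i(u_i)$ is convex and vanishes at 0, so it is superadditive. The source therefore contributes at most
$$g_i(u_i^*)-g_i(u_i)\le r\hat f_i(u_i^*)-\hat f_i(u_i).$$
Any other facility contributes 0, which obeys the same bound. Altogether,
$$-\varepsilon\,\hat c(S)\le c_s(S^*)+r\sum_i\hat f_i(u_i^*)-\hat c(S).$$
The lemma follows from $f_i\le\hat f_i\le(1+\varepsilon)f_i$. ■

### 4.2 Bounding the number of operations

Let $f$ be one of the cost functions $f_i$. In this subsection and the next, loads are integers of finite cost. Define
$$q(v)=\max_{0\le a<v}\frac{f(v)-\rho f(a)}{v-a},\qquad P(u)=\sum_{v=1}^u\max\{f(v)-f(v-1),\;q(v)\}.$$
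Taking $a=0$ shows that $q\ge0$, and clearly $P\ge f$. We say that $f$ is *$\rho$-tame* if $P\le\rho f$. This property is preserved when $\rho$ increases.

**Lemma 4.2** *Let $g$ be the lower convex envelope of the points $(a,\rho f(a))$ for $0\le a<u$, and $(u,f(u))$. Then $P(v)-P(u)\le g(v)-f(u)$ for $0\le v\le u$.*

**Proof.** The case $v=u$ is trivial. Otherwise $(v,g(v))$ lies on a segment of the envelope with endpoints $a\le v<b\le u$. Let $L$ be the line through this segment, and $\sigma$ its slope. Then $L(a)=\rho f(a)$ and $L(b)\ge f(b)$.

Let $w\le b$ be the first integer after $v$ with $f(w)\le L(w)$. For $v<w'<w$ we have $f(w')>L(w')$, and so $q(w')\ge\sigma$. Also
$$q(w)\ge\frac{f(w)-L(a)}{w-a}=\sigma-\frac{L(w)-f(w)}{w-a}\ge\sigma-L(w)+f(w).$$
Summing gives $P(w)-P(v)\ge f(w)-L(v)=f(w)-g(v)$. Add the inequality $P(u)-P(w)\ge f(u)-f(w)$. ■

**Lemma 4.3** *If every $f_i$ is $\rho$-tame, the search stops in time polynomial in the input size, $\rho$ and $1/\varepsilon$.*

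**Proof.** Let $\Phi(S)=c_s(S)+(1+\varepsilon)\sum_iP_i(u_i)$. By tameness, $c(S)\le\Phi(S)\le r\hat c(S)$. Consider an operation leading from $S$ to $S'$. For all loads $a,u$,
$$(1+\varepsilon)\bigl(\rho f_i(a)-f_i(u)\bigr)\le r\hat f_i(a)-\hat f_i(u). \tag{2}$$

For $i\neq s$, apply (2) to the points defining the two envelopes. With Lemma 4.2 this gives
$$(1+\varepsilon)\bigl(P_i(u_i')-P_i(u_i)\bigr)\le g_i(u_i')-\hat f_i(u_i).$$
For the growing facility, $f_s\le P_s\le\rho f_s$ and (2) give
$$(1+\varepsilon)\bigl(P_s(u_s')-P_s(u_s)\bigr)\le r\hat f_s(U)-\hat f_s(u_s).$$

Hence $\Phi(S')-\Phi(S)$ is at most the price minus $\hat c(S)$, which is at most $-\frac{\varepsilon}{nr}\Phi(S)$. As long as the search continues, $\Phi$ is at least the smallest positive cost in the instance. The number of operations is therefore polynomial. ■

### 4.3 Bounding the potential

Write $Q(u)=\sum_{v\le u}q(v)$, so that $P\le f+Q$. If $f(u)=0$ then $Q(u)=0$. If $Y=f(u)>0$ and $\rho>1$, let $a_0$ be the largest integer with $f(a_0)\le Y/\rho$. For $v\le u$, a term with $a>a_0$ in the definition of $q(v)$ is negative. Consequently
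$$q(v)\le \frac{f(v)}{v-a_0}\qquad\text{for } a_0<v\le u. \tag{3}$$

**Lemma 4.4** *If $K\ge1$ and $f$ has no $K$-cliff, then $f$ is $(2K+3)$-tame.*

**Proof.** Let $\rho=2K+3$. We prove $Q(u)\le 2(K+1)f(u)$ by induction on $u$. Let $v_0$ be the first integer with $f(v_0)>Y/2$. Then $a_0<v_0$, $f(a_0)\le f(v_0)/K$ and $f(u)\le 2f(v_0)$. Since $(a_0,v_0,u)$ is not a $K$-cliff, (3) gives
$$\sum_{v=v_0}^u q(v)\le Y\Bigl(1+\ln\frac{u-a_0}{v_0-a_0}\Bigr)\le (K+1)Y .$$
By induction, $Q(v_0-1)\le (K+1)Y$. ■

If the total demand is $D$, the logarithm in this proof is at most $\ln D$. So the algorithm also has ratio $2\ln D+3+\varepsilon$ on every instance. A bound of this order is what one expects from greedy covering arguments [21, 5].

**Lemma 4.5** *If $\Gamma$ is concave and $\eta=\eta(\Gamma)<\infty$, then every $f\in\Gamma$ is $\eta$-tame.*

**Proof.** For $a<v$, concavity gives $f(a)\ge af(v)/v$. So both $q(v)$ and $f(v)-f(v-1)$ are at most $f(v)/v$. Since $f(t)/t$ is nonincreasing, $P(u)\le\int_0^u f(t)\,dt/t\le\eta f(u)$. ■

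**Lemma 4.6** *If $\Gamma$ is shift-closed and $\eta=\eta(\Gamma)<\infty$, then every $f\in\Gamma$ is $(\eta+\ln\eta+8)$-tame.*

**Proof.** Let $\rho=\eta+\ln\eta+8$. We prove $Q(u)\le(\rho-1)f(u)$ by induction on $u$. Let $v_0$ be the first integer with $f(v_0)>2Y/\rho$. By induction, $Q(v_0-1)\le 2Y$.

Put $\varphi(t)=f(a_0+t)-f(a_0)$, which belongs to $\Gamma$. Put $t_0=v_0-a_0$ and $T=u-a_0$. By (3),
$$\sum_{v=v_0}^u q(v)\le\sum_{t=1}^T\frac{\varphi(t)}t+\frac Y\rho\sum_{t=t_0}^T\frac1t .$$

For the first sum, write $\frac1t=\frac1{t+1}+\frac1{t(t+1)}$. For $t<T$ we have $\frac{\varphi(t)}{t+1}\le\int_t^{t+1}\varphi(z)\,dz/z$. The remaining terms total at most $\varphi(T)$. By (1), the first sum is at most $(\eta+1)Y$.

For the second sum, note that $\varphi(t_0)>Y/\rho$ and $\varphi(T)\le Y$. Lemma 2.1(b) gives $\sum_{t=t_0}^T 1/t\le 1+\eta(1+\ln\rho)\le\rho(1+\ln\rho)$.

Thus $Q(u)\le(\eta+4+\ln\rho)Y$. Since $\rho\le9\eta$, this is at most $(\rho-1)Y$. ■

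Lemmas 4.1 and 4.3–4.6, with $\varepsilon$ small, give the upper bounds.

**Theorem 4.7** *Every family of shapes satisfies $\tau\le 2K+3$. Concave families satisfy $\tau\le\eta$, and shift-closed families satisfy $\tau\le\eta+\ln\eta+8$.*

## 5 Lower bounds

Throughout this section we assume P ≠ NP.

### 5.1 Two hard covering problems

A *label cover* instance is a biregular bipartite graph on $A\cup B$ with a map $\pi_{ib}:\Sigma_A\to\Sigma_B$ on each edge $ib$. A labeling satisfies the edge if $\pi_{ib}$ takes the label of $i$ to the label of $b$. For every $\gamma>0$ there are constant alphabets and degrees for which it is NP-hard to tell whether all edges, or at most a $\gamma$ fraction, can be satisfied [2, 19, 9].

The Unique Games Conjecture (UGC) [15], in its standard regular bounded-degree form, says the same for bijections $\pi_{ib}$ of one alphabet $\Sigma$, with "all edges" replaced by "a $1-\gamma$ fraction".

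The first lemma is due in substance to Feige [9, 10]. We include a proof because we need the number of sets to be a constant times the size of the cover.

**Lemma 5.1** *For all $C\ge1$ and $\xi>0$ there are integers $R,N$ such that, given $Rk$ sets of size $N$ whose union has $M=kN$ elements, it is NP-hard to distinguish the following cases.*

- *Yes: some $k$ of the sets partition the elements.*
- *No: for every $\beta\le C$, any $\beta k$ of the sets miss at least $(e^{-\beta}-\xi)M$ elements.*

**Proof.** Start from label cover and fix an integer $h$. The sets are the pairs $(i,\sigma)\in A\times\Sigma_A$, so $k=|A|$ and $R=|\Sigma_A|$. An element consists of a vertex $b\in B$, a sequence $i_1,\dots,i_h$ of neighbors of $b$, and a map $z:\Sigma_B\to\{1,\dots,h\}$. It belongs to $(i,\sigma)$ if $i$ is adjacent to $b$ and $i=i_\ell$ for $\ell=z(\pi_{ib}(\sigma))$. By regularity, each set contains a $1/k$ fraction of the elements, and its size is a constant. A labeling that satisfies every edge gives a partition.

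Suppose that at most a $\gamma$ fraction of the edges can be satisfied. A choice of $\beta k$ sets gives lists $L_i\subseteq\Sigma_A$ of average size $\beta$. Call $(b,i_1,\dots,i_h)$ *good* if its $h$ lists have size at most $\Lambda$ and pairwise disjoint projections.

Some list is too long with probability at most $hC/\Lambda$. Two given positions have short lists with intersecting projections with probability at most $\Lambda^2\gamma$. Otherwise, labeling each $i$ at random from $L_i$, and each $b$ by projecting a random label from a random neighbor's list, would satisfy more than a $\gamma$ fraction of the edges in expectation.

For a good tuple, a random $z$ gives a missed element with probability at least $(1-1/h)^{\sum_\ell|L_{i_\ell}|}$. By Jensen's inequality, the missed fraction is at least
$$(1-1/h)^{h\beta}-hC/\Lambda-h^2\Lambda^2\gamma .$$
Choose $h$, then $\Lambda$, then $\gamma$. ■

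To measure cliffs quantitatively, the cover must be a larger fraction of all the sets. Consider systems of $m$ sets on $M$ elements, in which set sizes are at most a constant $N$ with $mN=\Delta M$. The *$(\alpha,\beta,\Delta,\xi,\zeta)$-gap problem* is to distinguish the following cases.

- Yes: at most $\alpha m$ sets cover all but $\xi M$ elements.
- No: every collection of at most $\beta m$ sets misses at least $\zeta M$ elements.

We use the following theorem of Mossel [17], in the form applied in [3]. Let $\nu$ be a pairwise independent distribution on $\Omega^h$ with uniform marginals and full support. Draw $\omega_1,\dots,\omega_h\in\Omega^\Sigma$ by sampling each coordinate independently from $\nu$. For every $\delta>0$ there are $\theta,d>0$, independent of $\Sigma$, such that every $G:\Omega^\Sigma\to[0,1]$ with all degree-$d$ influences below $\theta$ satisfies
$$\Bigl|\mathbb E\prod_\ell G(\omega_\ell)-(\mathbb E\,G)^h\Bigr|\le\delta.$$

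**Lemma 5.2** *Assume the UGC. For every prime $p$ and rational $0<\xi<1$, the $(1/p,\,1/2,\,h,\,\xi,\,2^{-h-1})$-gap problem with $h=p+1$ is NP-hard.*

**Proof.** Take $h$ pairwise non-proportional linear forms on $\mathbb F_p^2$. Their kernels cover the plane. Let $\nu$ output their values at a random point with probability $1-\xi/2$, and a uniform vector of $\mathbb F_p^h$ otherwise. This distribution satisfies the hypotheses of Mossel's theorem.

Given a unique game, the sets are the pairs $(i,y)$ with $i\in A$ and $y\in\mathbb F_p^\Sigma$. A random element consists of a random $b\in B$, independent random neighbors $i_1,\dots,i_h$, and $\omega_1,\dots,\omega_h$ drawn as above. We replicate elements in proportion to their probabilities. The element belongs to the sets $(i_\ell,\omega_\ell\circ\pi_{i_\ell b})$. Each of these is a uniformly random set, so we may take $\Delta=h$.

Suppose that a labeling satisfies a $1-\gamma$ fraction of the edges. Choose the sets $(i,y)$ in which $y$ vanishes at the label of $i$. They form a $1/p$ fraction of the sets. An element is covered if its $h$ edges are satisfied and some $\omega_\ell$ vanishes at the label of $b$. This fails with probability at most $h\gamma+\xi/2$, which is at most $\xi$ for small $\gamma$.

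Now suppose that at most a $\gamma$ fraction can be satisfied, and choose at most half of the sets. Let $F_i(y)=1$ if $(i,y)$ is not chosen, and $F_i(y)=0$ otherwise. Let $G_b(\omega)$ be the average of $F_i(\omega\circ\pi_{ib})$ over the neighbors $i$ of $b$. The missed fraction is $\mathbb E_b\,\mathbb E\prod_\ell G_b(\omega_\ell)$.

Apply Mossel's theorem with $\delta=2^{-h-2}$. Suppose that $G_b$ has a coordinate of degree-$d$ influence at least $\theta$. By convexity, the corresponding coordinate of $F_i$ has influence at least $\theta/2$ for a $\theta/2$ fraction of the neighbors $i$. Each $F_i$ has at most $2d/\theta$ such coordinates. If this happened for more than a $\delta$ fraction of the $b$, labeling by influential coordinates would satisfy a $\delta\theta^2/(4d)$ fraction of the edges in expectation. This is impossible for small $\gamma$.

So the missed fraction is at least $\mathbb E_b(\mathbb E\,G_b)^h-2\delta\ge2^{-h}-2\delta=2^{-h-1}$. ■

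### 5.2 Cliffs

**Lemma 5.3** *Suppose that some $f\in\Gamma$ has a $K$-cliff and that the $(\alpha,\beta,\Delta,\xi,\zeta)$-gap problem is NP-hard, where $\beta\le1$, $8\Delta e^{-K}\le\zeta$ and $\xi\le\zeta/(4K)$. Then $\tau(\Gamma)\ge\beta/(2\alpha+2/K)$.*

**Proof.** Let $(a,v,u)$ be the cliff, and normalize $f(v)=1$. Fix $\lambda$ with $\lambda(v-a)\ge1$ and $\lambda(u-a)\ge N$. Put $d=\lfloor\lambda(u-a)/N\rfloor$, so that $dN\ge\lambda(u-a)/2$.

Each set becomes a facility with cost $f(\cdot/\lambda)$ and a private client of demand $\lfloor\lambda a\rfloor$. Each element becomes a client of demand $d$. Service is free from a facility to its private client and to its elements. Each element also has its own overflow facility, with cost $wf(\cdot/\lambda)$ and service cost $2m/(\zeta dM)$ per unit. We take $w$ so small that the overflow facilities cost at most $m/(2K)$ in total. All other service costs are infinite.

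In the Yes case, use the cover and send the missed elements to overflow. A set in the cover costs at most $f(u)\le2$, and any other set costs at most $f(a)\le1/K$. Overflow service costs at most $2\xi m/\zeta\le m/(2K)$. The total is at most $(2\alpha+2/K)m$.

In the No case, call a set *heavy* if it receives at least $2\lambda(v-a)$ units from elements. Its load is then at least $\lambda v$, so it costs at least 1. If more than $\beta m$ sets are heavy, the solution costs more than $\beta m$.

Otherwise the heavy sets miss elements of total demand at least $\zeta dM$. The other sets take at most
$$2m\lambda(v-a)\le4e^{-K}mdN=4\Delta e^{-K}dM\le\zeta dM/2$$
units. So at least $\zeta dM/2$ units go to overflow, at a cost of at least $m\ge\beta m$. ■

### 5.3 Concave minorants

**Lemma 5.4** *Let $f\in\Gamma$ and $0<f(u)<\infty$. Let $\psi\le f$ be concave and nondecreasing on $[0,u]$, with $\psi(0)=0$. Then*
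$$\tau(\Gamma)\ge\frac1{f(u)}\int_0^u\frac{\psi(t)}t\,dt .$$

**Proof.** The piecewise linear interpolants of $\psi$ increase to $\psi$ as the mesh is refined. By monotone convergence we may assume that $\psi(t)=\sum_j\mu_j\min(t,\theta_j)$, a finite sum with $\mu_j\ge0$ and $0<\theta_j\le u$.

Apply Lemma 5.1 with $C\ge\max_j(1+\ln(u/\theta_j))$. Each element is a client of demand 1. Each set is a facility that serves its own elements for free and can serve no others. It pays $f(t)$, where $t$ is $u/N$ times its load. In the Yes case the optimum is at most $kf(u)$.

In the No case, consider any solution of finite cost. Its scaled loads $t_i\le u$ sum to $ku$. Fix $\theta=\theta_j$, and let $\beta k$ facilities have $t_i>\theta$. If $\beta\le C$, the other facilities carry at least $(e^{-\beta}-\xi)ku$, and so
$$\frac1k\sum_i\min(t_i,\theta)\ge\theta\beta+ue^{-\beta}-\xi u\ge\theta\Bigl(1+\ln\frac u\theta\Bigr)-\xi u .$$
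If $\beta>C$, the final bound holds by the choice of $C$.

We have $\theta(1+\ln(u/\theta))=\int_0^u\min(t,\theta)\,dt/t$. Summing with weights $\mu_j$, the solution costs at least $k\bigl(\int_0^u\psi(t)\,dt/t-\xi u\sum_j\mu_j\bigr)$. Let $\xi\to0$. ■

A general shape need not have a useful concave minorant, since it may vanish near 0. A suitable shift of it has one.

**Lemma 5.5** *If $\Gamma$ is shift-closed and $\eta=\eta(\Gamma)<\infty$, then $\tau(\Gamma)\ge\eta-3\ln\eta-4$.*

**Proof.** We may assume that the claimed bound exceeds 1, so $\eta>5$. After rescaling, some $f\in\Gamma$ has $f(1)=1$ and $\int_0^1f(t)\,dt/t\ge\eta-1$. Let $\delta=1/\eta$, and let $b$ be the largest point with $f(b)\le2\delta$. Then $0<b<1$, because the integral is finite and $2\delta<1$. Put $\bar f=\max(f-2\delta,0)$.

*Discarding the bottom of $f$.* Lemma 2.1(b), with $v$ decreasing to $b$, gives $\ln(1/b)\le\eta(1+\ln(\eta/2))$. Hence
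$$\int_0^1\frac{\min(f(t),2\delta)}t\,dt\le\eta f(b)+2\delta\ln\frac1b\le3+2\ln\eta ,$$
and therefore
$$\int_0^1\frac{\bar f(t)}t\,dt\ge\eta-2\ln\eta-4. \tag{4}$$
The left side of (4) is at most $\ln(1/b)$ and the right side exceeds 1, so $b\le1/e$.

*Choosing the shift.* Let $a$ minimize $f(t)-\delta t/b$ on $[0,b]$. The minimum exists because $f$ is lower semicontinuous. Comparing with $t=0$ shows that $f(a)\le\delta$. Let $\varphi(t)=f(a+t)-f(a)$, which belongs to $\Gamma$.

For $t\le b-a$ we have $\varphi(t)\ge\delta t/b$ by the choice of $a$. For larger $t$ we have $\varphi(t)\ge\delta$. Also $\varphi(t)\ge f(t)-\delta$ for all $t$. Together these give
$$\varphi(t)\ge\bar f(t)+\delta\min(1,t/b). \tag{5}$$

*The minorant.* Let $\mu$ be the measure on $[b,1)$ with $\mu([0,t))=\bar f(t)$ for $t\le1$. Its mass is at most 1. Define the concave function
$$\psi(t)=\int\min(1,\delta t/\theta)\,d\mu(\theta).$$
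The points $\theta<t$ contribute at most $\bar f(t)$. The others satisfy $\theta\ge\max(t,b)$ and contribute at most $\delta\min(1,t/b)$. By (5), $\psi\le\varphi$ on $[0,1]$.

Let $u=1-a\ge1-1/e$. For every $\theta$,
$$\int_0^u\frac{\min(1,\delta t/\theta)}t\,dt\ge1+\ln\frac{\delta u}\theta\ge\ln\frac1\theta-\ln\eta .$$
By Fubini's theorem, $\int\ln(1/\theta)\,d\mu$ equals the left side of (4). Thus $\int_0^u\psi(t)\,dt/t\ge\eta-3\ln\eta-4$. Since $0<\varphi(u)\le1$, Lemma 5.4 finishes the proof. ■

### 5.4 The classification

**Theorem 5.6** *Assume P ≠ NP. Let $\Gamma$ be any family of shapes, with threshold $\tau$ and parameters $K$ and $\eta$.*

1. *$\tau$ is finite if and only if $K$ is finite. Moreover $\tau\le2K+3$, and under the UGC $\tau\ge K/20$.*
2. *If $\Gamma$ is concave, then $\tau=\eta$.*
3. *If $\Gamma$ is shift-closed, then $\tau$ is finite if and only if $\eta$ is finite, and in that case*
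$$\eta-3\ln\eta-4\le\tau\le\eta+\ln\eta+8.$$

**Proof.** The upper bounds are Theorem 4.7.

Suppose that $K=\infty$, and fix $C\ge1$. Lemma 5.1, with error $e^{-C}/2$, shows that the $(1/R,\,C/R,\,R,\,0,\,e^{-C}/2)$-gap problem is NP-hard. Here $R>C$, since all the sets together miss nothing. Lemma 5.3, applied to a sufficiently large cliff, gives $\tau\ge C/4$. Hence $\tau=\infty$.

Next assume the UGC, and suppose that some shape has a $K'$-cliff with $K'\ge20$. Choose a prime $p\in[K'/4,K'/2]$, and let $h=p+1$. Then $8he^{-K'}\le2^{-h-1}$. Lemmas 5.2 and 5.3, with $\xi$ small, give
$$\tau\ge\frac{1/2}{8/K'+2/K'}=\frac{K'}{20}.$$
For $K\le20$ the bound is trivial. This proves part 1.

Part 2 follows from Lemma 5.4 with $\psi=f$. Part 3 follows from Lemma 5.5 when $\eta$ is finite, and from Lemma 2.1(a) and part 1 when it is not. ■

## 6 Conclusion

We have identified the cost functions for which UniFL has a constant-factor approximation without the triangle inequality. The resulting guarantees can be informative on metric instances as well. For example, power laws $u^\alpha$ with $\alpha\ge0.69$ and arbitrary hard capacities can be approximated within 1.45, which is below the barrier of 1.463 for fixed charges.

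Some gaps remain. For non-concave shift-closed families we determine the threshold only up to an additive $O(1+\log\eta)$. It would be interesting to know whether the concave minorant bound of Lemma 5.4 is then exact. For general families, the lower bound $\Omega(K)$ relies on the UGC, although the dichotomy itself does not. Finally, our reductions use non-metric service costs, and the threshold of a given shape on metric instances remains open, even for $\sqrt u$.
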